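# A short derivation of the influence function of the minimum weighted covariance determinant estimator at elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum weighted covariance determinant estimator of Roelant, Van Aelst and Willems minimizes a rank-weighted sum of squared Mahalanobis distances. We give a short proof of its Fisher consistency and of the formula for its influence function at elliptical distributions whose density generator has a strictly negative derivative. The proof writes the objective as an integral of probabilities of ellipsoids and then completes a square. It covers every weight function that is monotone on its support and has finite consistency constants. It establishes the existence of the influence function at each point, other than the center, at whose rank the weight function is differentiable. The published location and shape formulas are confirmed. The published scale term has to be corrected for smooth non-constant weights.

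**Keywords** Robust estimation · influence function · Fisher consistency · ranks

## 1 Introduction

A single outlier can move the sample mean and covariance matrix arbitrarily far. A widely used remedy is the minimum covariance determinant (MCD) estimator (Rousseeuw 1984), which computes both from the most concentrated subset of a prescribed size. Butler et al. (1993) proved that the MCD functional is unique at unimodal elliptical distributions. Croux and Haesbroeck (1999) calculated the influence function of its scatter part, taking differentiability for granted. Cator and Lopuhaä (2010, 2012) proved differentiability, also far beyond the elliptical model. They characterize the solutions by estimating equations for the center, the scatter and the radius of an ellipsoid, and invert the derivative of that system.

Following work of Hössjer (1994) on regression, Roelant et al. (2009) replaced the zero-one weights of the MCD by a function of the ranks of the distances. This gives the minimum weighted covariance determinant (MWCD) estimator, variants of which appear in Kalina (2022) and Kalina and Tichavský (2022). The main theoretical result of Roelant et al., on which their efficiency calculations rest, is the influence function at elliptical distributions (their Proposition 6). They first represent the solutions as a weighted mean and covariance matrix. They then prove Fisher consistency for location and scatter separately. Finally, assuming that the solutions are differentiable, they differentiate integrals over moving ellipsoids and solve the resulting equations.

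Here we work only with the scalar objective function. Fisher consistency follows because a centered ball has more probability than any other ellipsoid of the same volume. The loss of probability is quadratic in the displacement of the ellipsoid, while a contaminating point contributes a linear term. Completing the square gives location and shape together, and the minimum value gives the scale. No estimating equations or derivatives of quantiles are needed, and differentiability of the solutions is a conclusion of the argument.

Our statement differs from the published one in two respects. First, we make explicit a mild condition on the weights and the model, and we require the weight function to be differentiable at the rank of the contaminating point $x\ne0$. The formula can fail at a jump. Second, the multiple of the identity in the published scatter formula is correct for the MCD, but not for the decreasing and increasing weights proposed by Roelant et al. We prove the corrected formula.

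The ingredients are classical. Tail integrals are a standard way to represent and differentiate L-functionals (Huber 1981). Balls and ellipsoids are compared in the uniqueness theory of S-functionals (Davies 1987). Identity (7) below is familiar from the excess mass approach (Polonik 1995), and the quadratic loss for a single ellipsoid underlies Nolan (1991). Locating a minimizer from a quadratic expansion is a standard device of M-estimation (van der Vaart 1998, Chapter 5). Our contribution is to combine these ideas for the MWCD.

Section 2 recalls the estimator and the model. Section 3 states the results. Section 4 compares them with the published formulas in three examples, and Section 5 concludes. The propositions are proved in the Appendix.

## 2 The estimator

Fix $0\le\alpha\le\frac12$. Let $h:(0,1]\to[0,\infty)$ be positive on $(0,1-\alpha]$ and zero elsewhere. We put $h(0)=0$, a convention that does not affect the results. For $m\in\mathbb R^p$ and a symmetric positive definite matrix $C$, write $d^2=d_y^2(m,C)=(y-m)^TC^{-1}(y-m)$. If $y$ has distribution $H$, let $G(t)=P_H(d^2<t)$ and
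$$
D_H(m,C)=E_H[h(G(d^2))\,d^2],\qquad N_H(m,C)=E_H[h(G(d^2))].
$$

The model distribution $F_{\mu,\Sigma}$ has density $(\det\Sigma)^{-1/2}g(d_y^2(\mu,\Sigma))$, where $g$ has a strictly negative derivative on $[0,\infty)$. Put
$$
F=F_{0,I},\qquad G_0(t)=P_F(\|y\|^2\le t),\qquad w=h\circ G_0,\qquad q=G_0^{-1}(1-\alpha),
$$
with $q=\infty$ if $\alpha=0$. Thus $w(t)=0$ for $t>q$. Let $\omega=\pi^{p/2}/\Gamma(p/2+1)$ be the volume of the unit ball. The constants of Roelant et al. (2009) are
$$
c_1=\int_0^1h(u)\,du,\qquad c_2=\omega\int_0^{\sqrt q}r^{p+1}w(r^2)g'(r^2)\,dr,
$$
$$
c_3=\frac1pD_F(0,I),\qquad c_4=\frac{\omega}{p+2}\int_0^{\sqrt q}r^{p+3}w(r^2)g'(r^2)\,dr .
$$

**Definition 1** The MWCD location and shape at $H$ are any pair $(\mu_{MWCD},V_{MWCD})$ that minimizes $D_H(m,C)$ subject to $\det C=1$. The corresponding scatter is
$$
\Sigma_{MWCD}=\frac{c_1}{pc_3}\,\frac{D_H(\mu_{MWCD},V_{MWCD})}{N_H(\mu_{MWCD},V_{MWCD})}\,V_{MWCD}. \tag{1}
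$$

Roelant et al. describe the scatter as the multiple of $V_{MWCD}$ that equals $c_1/c_3$ times the weighted covariance matrix. Multiplying that equation by $V_{MWCD}^{-1}$ and taking traces gives (1), so the multiple is the same. The functionals are affine equivariant. Indeed, an affine change of coordinates, followed by normalization of $\det C$, multiplies all distances by one constant and preserves their ranks.

We assume the following throughout.

**Condition A:** The function $h$ is continuous almost everywhere and is bounded above by a non-increasing integrable function $\bar h$. If $\alpha=0$, then $F$ has finite second moments.

Condition A makes $c_1$ and $c_3$ finite, as (1) requires. Conversely, suppose that $h$ is non-increasing or non-decreasing on $(0,1-\alpha]$, which are the two cases treated by Roelant et al. Then finiteness of $c_1$ and $c_3$ implies Condition A: take $\bar h=h$ or $\bar h=h(1-\alpha)$, and note that for $\alpha=0$ such an $h$ is bounded away from zero near $1$. For $\alpha=0$ we have read their requirement of positivity on $(0,1-\alpha]$ as including a finite value $h(1)>0$. Untrimmed weights that are unbounded near rank $1$ are not considered.

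## 3 Consistency and influence function

By equivariance it is enough to study $F$ and its contaminations $F_\varepsilon=(1-\varepsilon)F+\varepsilon\Delta_x$, where $\Delta_x$ is the point mass at $x$.

Each shape matrix is uniquely of the form $C=e^A$ with $A$ symmetric and $\operatorname{tr}A=0$. We use the parameter $\theta=(m,A)$ with norm $|\theta|^2=\|m\|^2+\operatorname{tr}A^2$, and write $D_\varepsilon(\theta)$ and $N_\varepsilon(\theta)$ for $D_H(m,e^A)$ and $N_H(m,e^A)$ at $H=F_\varepsilon$. Let
$$
G_\theta(t)=P_F\big(d_y^2(m,e^A)\le t\big),\qquad \Phi(v)=\int_v^1h(u)\,du .
$$
Our starting point is the following form of the objective.

**Proposition 1** *For $0\le\varepsilon<1$ put*
$$
s=d_x^2(m,e^A),\qquad u=(1-\varepsilon)G_\theta(s),\qquad b=\varepsilon h(u)-\int_u^{u+\varepsilon}h(v)\,dv .
$$
*Then $N_\varepsilon(\theta)=c_1+b$ and*
$$
D_\varepsilon(\theta)=\int_0^\infty\Big\{\Phi\big((1-\varepsilon)G_\theta(t)+\varepsilon I(t\ge s)\big)+b\,I(t<s)\Big\}\,dt, \tag{2}
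$$
*where the integrand is non-negative.*

The term $b$ accounts for the tie at $x$. Without contamination, (2) reduces to $D_0(\theta)=\int_0^\infty\Phi(G_\theta(t))\,dt$. Since $\Phi$ is non-increasing whatever the shape of $h$, decreasing and increasing weights can be treated together.

**Proposition 2** *Under Condition A the MWCD solution at $F_{\mu,\Sigma}$ is unique, and*
$$
\mu_{MWCD}(F_{\mu,\Sigma})=\mu,\qquad\Sigma_{MWCD}(F_{\mu,\Sigma})=\Sigma .
$$

The influence function of a functional $T$ is $IF(x;T,F)=\lim_{\varepsilon\downarrow0}(T(F_\varepsilon)-T(F))/\varepsilon$ (Hampel et al. 1986). We can now state the main result.

**Proposition 3** *Assume Condition A. Let $x\neq0$ and let $h$ be differentiable at $G_0(\|x\|^2)$. Then $c_2$ and $c_4$ are finite and negative. For every choice of MWCD solutions at $F_\varepsilon$ the influence functions exist and equal*
$$
IF(x;\mu_{MWCD},F)=-\frac{w(\|x\|^2)}{2c_2}\,x, \tag{3}
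$$
$$
IF(x;\Sigma_{MWCD},F)=-\frac{w(\|x\|^2)}{2c_4}\,xx^T+R(\|x\|)\,I_p, \tag{4}
$$
*where*
$$
R(\|x\|)=\frac{w(\|x\|^2)\|x\|^2}{2pc_4}+\frac{S(\|x\|^2)}{pc_3},\qquad S(s)=\int_0^\infty w(t)\big(G_0(t)-I(t\ge s)\big)\,dt . \tag{5}
$$
*The same limits are obtained if the solutions minimize $D_\varepsilon$ only up to $o(\varepsilon^2)$.*

Approximate minimizers always exist, so the result does not depend on whether the infimum is attained. The factor $I(\|x\|^2\le q)$ in the published formulas is already contained in $w$. At $x=0$ those formulas involve the weight of rank zero, which Roelant et al. leave undefined.

If $h$ is monotone on its support, Proposition 3 applies to almost every $x$, because monotone functions are differentiable almost everywhere. For $\alpha>0$ and the three weights of Examples 1 and 2 below, it applies to every $x\ne0$ with $\|x\|^2\neq q$.

If $\rho$ is a primitive of $w$, then $S(s)=\rho(s)-E_F[\rho(\|y\|^2)]$. Hence (3)–(5) have the form found by Lopuhaä (1989) for S-functionals, with the loss $\rho$ applied to squared distances.

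## 4 Examples

Formula (3) and the trace-free part of (4) are those of Roelant et al. (2009), so it remains to compare traces. Let $\alpha>0$ and $s=\|x\|^2$. The trace of (4) is $S(s)/c_3$. Their equations (28) and (29) give instead
$$
\frac{\lambda}{c_3}\big\{(s-q)w(s)+qc_1-pc_3\big\}, \tag{6}
$$
where $\lambda$ is the constant that they denote by $(b_1-pb_2)^{-1}$.

*Example 1 (MCD).* Let $h=1$ on $(0,1-\alpha]$. Integration by parts gives $S(s)=(s-q)w(s)+qc_1-pc_3$. In this case $\lambda=1$, as noted by Cator and Lopuhaä (2010). The two formulas agree, and we recover the expression of Croux and Haesbroeck (1999).

*Example 2 (non-constant weights).* Let $h$ be differentiable on $(0,1-\alpha)$ and left-continuous at $1-\alpha$. Suppose that (6) equals $S(s)/c_3$ for all positive $s\ne q$. Subtracting the common value for $s>q$ gives
$$
\lambda(q-s)w(s)=\int_s^qw(t)\,dt,\qquad 0<s<q .
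$$
Dividing by $q-s$ and letting $s\uparrow q$ shows that $\lambda=1$. Differentiation then gives $w'=0$ on $(0,q)$. So within this class the published scale term is correct only for constant weights. In particular it is incorrect for the proposed weights $F^{-1}_{\chi^2_p}(1-u/2)$ and $F^{-1}_{\chi^2_p}((1+u)/2)$, $u\le1-\alpha$.

The discrepancy arises because the published calculation moves the cutoff but keeps the function $w$ fixed, whereas contamination also changes the ranks below the cutoff. Among the published asymptotic variances, only those of the diagonal elements of the scatter involve this term.

*Example 3 (a point on the cutoff).* The restriction on $x$ in Proposition 3 cannot be dropped. Take $p=1$, $\alpha=\frac12$, zero-one weights and $x=\sqrt q$. Let $F$ be the $t$-distribution with $\frac14$ degree of freedom and density $f$, and put $a=2xf(x)$. Since $y^{5/4}f(y)$ increases for $y>0$, we have $\frac14=\int_x^\infty f\ge4xf(x)$, so $a\le\frac18$. Integration by parts gives $-2c_2=\frac12-a$.

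If (3) held, the solution would be $m_\varepsilon=\varepsilon x/(\frac12-a)+o(\varepsilon)$. At this point
$$
u=\tfrac12-\varepsilon\Big(\tfrac12+\frac{a}{1/2-a}\Big)+o(\varepsilon),\qquad\text{so that}\qquad b\ge\varepsilon/6+o(\varepsilon).
$$
At $m=M\varepsilon$ with $M$ fixed and large, we have $u+\varepsilon<\frac12$ and $b=0$. At both points the terms $T_1$ and $T_2$ of (12) in the Appendix are $O(\varepsilon^2)$, by Lemma 1 and $h\le1$. Hence $D_\varepsilon(m_\varepsilon)-D_\varepsilon(M\varepsilon)\ge q\varepsilon/6+o(\varepsilon)$, and $m_\varepsilon$ is not a solution for small $\varepsilon$.

## 5 Conclusion

Under Condition A, Fisher consistency and the influence function of the MWCD at unimodal elliptical distributions both follow from a comparison of balls and ellipsoids of equal volume. The argument treats location and shape together and does not distinguish between increasing and decreasing weights. It proves that the influence function exists at each $x\ne0$ at whose rank $h$ is differentiable, and it corrects the scale term. We have not addressed asymptotic normality of the estimator.

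## Appendix

The letter $K$ denotes a finite constant that depends only on $p$, $g$ and $\bar h$ and may change from line to line.

**Proof of Proposition 1** Under $F_\varepsilon$ the rank of $d^2$ is
$$
U=G(d^2)=(1-\varepsilon)G_\theta(d^2)+\varepsilon I(d^2>s).
$$
The function $G_\theta$ is continuous and strictly increasing, and $G_\theta(d^2)$ is uniform under $F$. So the law of $U$ is the uniform law on $(0,1)$ with the mass of $(u,u+\varepsilon)$ moved to the point $u$. This gives $N_\varepsilon(\theta)=c_1+b$.

The event $\{d^2>t\}$ equals $\{U>(1-\varepsilon)G_\theta(t)+\varepsilon I(t\ge s)\}$, and it contains the atom exactly when $t<s$. Hence the integrand in (2) is $E_{F_\varepsilon}[h(U)I(d^2>t)]\ge0$. Integrating over $t$ gives (2). ∎

**Proof of Proposition 2** By equivariance we may take $(\mu,\Sigma)=(0,I)$. Put $\delta_\theta=G_0-G_\theta$. For $r>0$, the ball $B=\{\|y\|\le r\}$ and the ellipsoid $E=m+e^{A/2}B$ have the same volume. Therefore
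$$
\delta_\theta(r^2)=F(B)-F(E)=\int\big(I_B(y)-I_E(y)\big)\big(g(\|y\|^2)-g(r^2)\big)\,dy. \tag{7}
$$
The integrand is non-negative, and it is positive almost everywhere on the symmetric difference of $B$ and $E$. Thus $G_\theta<G_0$ on $(0,\infty)$ whenever $\theta\ne0$. As $\Phi$ is non-increasing, and strictly decreasing on $[0,1-\alpha]$, we obtain
$$
D_0(\theta)=\int_0^\infty\Phi(G_\theta(t))\,dt>\int_0^\infty\Phi(G_0(t))\,dt=D_0(0)=pc_3 .
$$
So $\theta=0$ is the only minimizer. Since $N_0(0)=c_1$, (1) gives $\Sigma_{MWCD}(F)=I$. ∎

For Proposition 3 we need the second-order form of (7). Define
$$
Q(\theta)=-2c_2\|m\|^2-c_4\operatorname{tr}A^2 .
$$

**Lemma 1** *The constants $c_2$ and $c_4$ are finite and negative. Consider a sequence of parameters $\theta\to0$, $\theta\ne0$, and an accompanying sequence of measurable functions $W$ such that*
$$
W\to w\ \text{ a.e.},\qquad 0\le W(t)\le \frac{K}{G_0(t)}\,I(t\le q+1). \tag{8}
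$$
*Then $\int_0^\infty W(t)\delta_\theta(t)\,dt=Q(\theta)+o(|\theta|^2)$.*

*Proof* Put $f(z)=g(z^2)$ for $z\ge0$ and $f(z)=g(0)$ for $z<0$. Being monotone and everywhere differentiable, $f$ is the integral of its derivative (Rudin 1987, Theorem 7.21). Let $|\theta|\le\frac12$, and let $B$ and $E$ be as in (7). The eigenvalues of $e^{A/2}$ lie within $|\theta|$ of $1$, so
$$
\{\|y\|\le r-\eta\}\subset E\subset\{\|y\|\le r+\eta\},\qquad\eta=|\theta|(1+r). \tag{9}
$$

*Pointwise limit.* Fix $r>0$. For small $\theta$, the ray from $0$ in the direction of a unit vector $v$ leaves $E$ at a distance $r_v=r+O(|\theta|)$. The equation $(r_vv-m)^Te^{-A}(r_vv-m)=r^2$ gives, uniformly in $v$,
$$
r_v-r=m^Tv+\tfrac r2\,v^TAv+O(|\theta|^2).
$$
The unit sphere has area $p\omega$. On it, the averages of $(m^Tv)^2$, $(v^TAv)^2$ and $(m^Tv)(v^TAv)$ are $\|m\|^2/p$, $2\operatorname{tr}A^2/(p(p+2))$ and $0$, where we use $\operatorname{tr}A=0$. So (7) in polar coordinates becomes
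$$
\begin{aligned}
\delta_\theta(r^2)&=\int_{\|v\|=1}\int_r^{r_v}\big(f(r)-f(z)\big)z^{p-1}\,dz\,dv\\
&=-\tfrac12f'(r)r^{p-1}\int_{\|v\|=1}(r_v-r)^2\,dv+o(|\theta|^2)\\
&=-\omega r^pg'(r^2)\Big(\|m\|^2+\frac{r^2\operatorname{tr}A^2}{2(p+2)}\Big)+o(|\theta|^2).
\end{aligned} \tag{10}
$$
The integral of the main term against $2r\,w(r^2)\,dr$ is $Q(\theta)$. It remains to justify the passage to the limit.

*Domination.* Let
$$
\psi(z)=(1+z)^{p+2}|f'(z)|\,I\big(0<z<2\sqrt{q+1}+1\big).
$$
This function is integrable. For $\alpha>0$ this follows from $\int|f'|=g(0)$. For $\alpha=0$ its integral is $g(0)+(p+2)\int_0^\infty(1+z)^{p+1}f(z)\,dz$, which is finite by Condition A.

We have $1/G_0(r^2)\le K(1+1/r)^p$, because $G_0(r^2)\ge\omega g(1)\min(r,1)^p$. Since $w\le\bar h(G_0)\le K/G_0$, the integrands defining $c_2$ and $c_4$ are bounded in absolute value by $K\psi$. Both constants are therefore finite, and they are negative because $g'<0$.

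By (9), the common volume of $B\setminus E$ and $E\setminus B$ is at most $p\omega r^{p-1}\eta$. On these two sets the density lies between $f(r+\eta)$ and $f(r-\eta)$. Hence
$$
\delta_\theta(r^2)\le p\omega r^{p-1}\eta^2\int_{-1}^1|f'(r+\tau\eta)|\,d\tau .
$$
Together with (8) and $1+r\le2(1+r+\tau\eta)$, this yields
$$
0\le\frac{2r\,W(r^2)\,\delta_\theta(r^2)}{|\theta|^2}\le K\int_{-1}^1\psi\big(r+\tau|\theta|(1+r)\big)\,d\tau .
$$
The right side tends to $2K\psi$ in $L^1$, since translations and dilations act continuously on $L^1$. Along any subsequence on which $\theta/|\theta|$ has a limit $\vartheta$, the middle expression converges almost everywhere by (8) and (10). Dominated convergence, with majorants converging in $L^1$, shows that its integral tends to $Q(\vartheta)$. Every subsequence has a further subsequence of this kind, which proves the lemma. ∎

**Proof of Proposition 3** Put $s_0=\|x\|^2$ and $u_0=G_0(s_0)$, and let $s$, $u$ and $b$ be as in Proposition 1.

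*Step 1: expansion of the objective.* Let $(\varepsilon,\theta)\to(0,0)$. Then
$$
s=s_0-2m^Tx-x^TAx+O(|\theta|^2).
$$
Also $u=u_0+O(\varepsilon+|\theta|)$, by (9) and because $G_0$ is continuously differentiable on $(0,\infty)$. Substituting $h(v)=h(u_0)+h'(u_0)(v-u_0)+o(|v-u_0|)$ in the definition of $b$ gives
$$
b=-\tfrac12h'(u_0)\varepsilon^2+o(\varepsilon^2+|\theta|^2). \tag{11}
$$
Let $b_0$ be the value of $b$ at $\theta=0$. In the $\Phi$-term of (2), first replace $G_\theta$ by $G_0$ and then $s$ by $s_0$. For $\theta\ne0$ this gives
$$
D_\varepsilon(\theta)-D_\varepsilon(0)=T_1+T_2+(sb-s_0b_0), \tag{12}
$$
where
$$
T_1=(1-\varepsilon)\int_0^\infty W(t)\delta_\theta(t)\,dt,\qquad
T_2=\int_{s_0}^s\int_0^\varepsilon h\big((1-\varepsilon)G_0(t)+v\big)\,dv\,dt .
$$
Here $W(t)$ is the average of $h$ over the interval with endpoints
$$
(1-\varepsilon)G_\theta(t)+\varepsilon I(t\ge s)\quad\text{and}\quad(1-\varepsilon)G_0(t)+\varepsilon I(t\ge s).
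$$

These functions $W$ eventually satisfy (8), for the following reasons.

- Both endpoints tend to $G_0(t)$. Since $G_0'>0$, this is a continuity point of $h$ for almost every $t$.
- The average of $h$ over $[v,v']$ is at most that of $\bar h$ over $[0,v']$, hence at most $K/v'$. Here $v'\ge G_0(t)/2$.
- For $t>q+1$ both endpoints are at least $(1-\varepsilon)G_\theta(q+1)$, which eventually exceeds $1-\alpha$.

So $T_1=Q(\theta)+o(|\theta|^2)$ by Lemma 1. Continuity of $h$ at $u_0$ gives $T_2=\varepsilon(s-s_0)(w(s_0)+o(1))$. The last term of (12) is $o(\varepsilon^2+|\theta|^2)$ by (11). Completing the square, we obtain
$$
\begin{aligned}
D_\varepsilon(\theta)-D_\varepsilon(0)&=Q(\theta)-\varepsilon w(s_0)\big(2m^Tx+x^TAx\big)+o(\varepsilon^2+|\theta|^2)\\
&=Q(\theta-\varepsilon\theta^*)-Q(\varepsilon\theta^*)+o(\varepsilon^2+|\theta|^2),
\end{aligned} \tag{13}
$$
where $\theta^*=(m^*,A^*)$ is given by
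$$
m^*=-\frac{w(s_0)}{2c_2}\,x,\qquad A^*=-\frac{w(s_0)}{2c_4}\Big(xx^T-\frac{s_0}{p}I_p\Big).
$$
For $\theta=0$, (13) holds trivially.

*Step 2: the value at $\theta=0$.* By (2),
$$
D_\varepsilon(0)-D_0(0)=\varepsilon\int_0^\infty W(t)\big(G_0(t)-I(t\ge s_0)\big)\,dt+s_0b_0,
$$
where $W(t)$ is now the average of $h$ between $G_0(t)$ and $(1-\varepsilon)G_0(t)+\varepsilon I(t\ge s_0)$. These functions satisfy (8) for the same three reasons. The integrand therefore vanishes for $t>q+1$. In absolute value it is at most $K$ for $t<s_0$, and at most $K(1-G_0(t))/u_0$ for $t\ge s_0$. If $q=\infty$, the last bound is integrable by Condition A. Dominated convergence and (11) give
$$
D_\varepsilon(0)=pc_3+\varepsilon S(s_0)+o(\varepsilon). \tag{14}
$$

*Step 3: the solutions tend to zero.* Let $\theta_\varepsilon$ minimize $D_\varepsilon$ up to $o(\varepsilon^2)$. By (14), $\limsup D_\varepsilon(\theta_\varepsilon)\le pc_3$.

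For fixed $t$, the probability $G_\theta(t)$ is continuous in $\theta$ and tends to $0$ as $|\theta|\to\infty$. Indeed, if $\operatorname{tr}A^2\to\infty$, the smallest eigenvalue of $A$ tends to $-\infty$. The ellipsoid then lies in a slab of vanishing width, whose probability tends to $0$ by spherical symmetry. If $A$ stays bounded and $\|m\|\to\infty$, the ellipsoid leaves every bounded set.

Suppose that $\theta_\varepsilon\not\to0$. Along a subsequence, $G_{\theta_\varepsilon}$ then converges pointwise to a function $G_*$ that is either $0$ or $G_\theta$ with $\theta\ne0$. In both cases $G_*<G_0$ on $(0,\infty)$. Since $b\ge-\int_0^\varepsilon\bar h\to0$, Fatou's lemma in (2) gives along this subsequence
$$
\liminf D_\varepsilon(\theta_\varepsilon)\ge\int_0^\infty\Phi(G_*(t))\,dt>\int_0^\infty\Phi(G_0(t))\,dt=pc_3 .
$$
This is a contradiction, so $\theta_\varepsilon\to0$.

*Step 4: conclusion.* Insert (13) in $D_\varepsilon(\theta_\varepsilon)\le D_\varepsilon(\varepsilon\theta^*)+o(\varepsilon^2)$. This gives
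$$
Q(\theta_\varepsilon-\varepsilon\theta^*)\le o\big(\varepsilon^2+|\theta_\varepsilon-\varepsilon\theta^*|^2\big).
$$
As $Q$ is positive definite, $\theta_\varepsilon=\varepsilon\theta^*+o(\varepsilon)$. In view of Proposition 2, this proves (3).

By (11), (13) and (14) we now have $N_\varepsilon(\theta_\varepsilon)=c_1+O(\varepsilon^2)$ and $D_\varepsilon(\theta_\varepsilon)=pc_3+\varepsilon S(s_0)+o(\varepsilon)$. Therefore (1) becomes
$$
\Sigma_{MWCD}(F_\varepsilon)=I_p+\varepsilon\Big(A^*+\frac{S(s_0)}{pc_3}I_p\Big)+o(\varepsilon),
$$
which proves (4) and (5). ∎

## References

Butler RW, Davies PL, Jhun M (1993) Asymptotics for the minimum covariance determinant estimator. Ann Stat 21:1385–1400

Cator EA, Lopuhaä HP (2010) Asymptotic expansion of the minimum covariance determinant estimators. J Multivar Anal 101:2372–2388

Cator EA, Lopuhaä HP (2012) Central limit theorem and influence function for the MCD estimators at general multivariate distributions. Bernoulli 18:520–551

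Croux C, Haesbroeck G (1999) Influence function and efficiency of the minimum covariance determinant scatter matrix estimator. J Multivar Anal 71:161–190

Davies PL (1987) Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. Ann Stat 15:1269–1292

Hampel FR, Ronchetti EM, Rousseeuw PJ, Stahel WA (1986) Robust statistics: the approach based on influence functions. Wiley, New York

Hössjer O (1994) Rank-based estimates in the linear model with high breakdown point. J Am Stat Assoc 89:149–158

Huber PJ (1981) Robust statistics. Wiley, New York

Kalina J (2022) The minimum weighted covariance determinant estimator revisited. Commun Stat Simul Comput 51:3888–3900

Kalina J, Tichavský J (2022) The minimum weighted covariance determinant estimator for high-dimensional data. Adv Data Anal Classif 16:977–999

Lopuhaä HP (1989) On the relation between S-estimators and M-estimators of multivariate location and covariance. Ann Stat 17:1662–1683

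Nolan D (1991) The excess-mass ellipsoid. J Multivar Anal 39:348–371

Polonik W (1995) Measuring mass concentrations and estimating density contour clusters: an excess mass approach. Ann Stat 23:855–881

Roelant E, Van Aelst S, Willems G (2009) The minimum weighted covariance determinant estimator. Metrika 70:177–204

Rousseeuw PJ (1984) Least median of squares regression. J Am Stat Assoc 79:871–880

Rudin W (1987) Real and complex analysis, 3rd edn. McGraw-Hill, New York

van der Vaart AW (1998) Asymptotic statistics. Cambridge University Press, Cambridge
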